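# TEST, THEN LOCALIZE: A SHORT PROOF OF THE RISK BOUND FOR IN-CONTEXT CHANGE-POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context change-point localization (ICCP) uses solved sequences to locate a change in a new sequence governed by the same unknown mechanism. The existing proof of its finite-sample risk bound tracks the posterior over mechanisms and builds a decoder from Wasserstein extensions, one for each context length. We give a proof that needs neither. The Bayes risk is bounded by the risk of one explicit rule, which guesses the mechanism and then localizes as if the guess were correct. The decoder is a single minimum of cones, and it works because prompts with equal pooled features have nearly equal targets. We recover the risk bound and the consistency theorem under the original hypotheses, with a smaller identification term. Beyond elementary probability and compactness, we quote only Birkhoff's theorem and the Sauer–Shelah lemma.

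## 1 INTRODUCTION

A statistic that locates a change in mean may be useless for a change in correlation. Anonymous (2026), cited below as [ICCP], addresses this difficulty by giving a pretrained Transformer solved examples of the relevant mechanism. The main theorem of that paper, [ICCP, Theorem 4.5], bounds the localization risk by a pretraining error, the minimax risk for a known mechanism, and an exponentially small identification error. Consistency follows in [ICCP, Theorem 4.7].

Two parts of the original proof describe the Bayes predictor in detail. The first proves that the posterior concentrates, controls the likelihood ratio of the unlabeled query, and compares mixture and oracle variances. The second turns the predictor into a function of discrete histograms and extends it in a transport metric. It then approximates each extension by a network and joins the networks with gates. This raises a question: how much of that description does a risk bound require?

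Very little is required. A Bayes risk is a minimum, so any convenient predictor bounds it from above. Likewise, a decoder exists as soon as the encoder never gives the same output to two prompts with very different targets. Our contributions are:

1. We bound the Posterior Variance by a test-then-localize rule and one Chernoff bound. No posterior distribution is computed.
2. We construct the shared network with one doubly stochastic matrix and one decoder formula. Histogram rounding, the transport metric and the gates all disappear.
3. We deduce the full risk bound and consistency without using any lemma of [ICCP]. An optional appendix also proves its fast-rate variant without its additional localized-complexity assumption.

Section 2 reviews earlier work, Section 3 fixes the setting, Section 4 states the results, and Section 5 concludes. Appendices A–C contain the complete proof.

## 2 RELATED WORK

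**In-context learning.** The closest works are [ICCP] and Wakayama & Suzuki (2026), whose posterior-concentration and transport arguments [ICCP] adapts. We keep their decomposition of the risk. The passage from averaged to individual context lengths and the final choice of width also follow [ICCP]. Our simplifications concern the Posterior Variance and the network construction.

**Bayes risk and generalization.** Bounding a Bayes risk through a plug-in rule is a classical device. Xu & Raginsky (2020) relate excess Bayes risk to the error of estimating the latent parameter, and Bai et al. (2023) study Transformers that test the context before selecting an algorithm. We combine this idea with the testing bound of Chernoff (1952). Our generalization step is the standard argument of Vapnik & Chervonenkis (1971), applied to level sets; we prove the estimate that [ICCP] quotes. The optional fast rate uses the offset method of Liang et al. (2015). Rates of this kind are familiar in least-squares regression (Györfi et al., 2002).

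**Approximation on sets.** Bueno & Hylton (2021) establish universality of mean-pooled networks for Wasserstein-continuous functions. Kratsios & Bilokopytov (2020) show that continuous injective feature maps preserve universality, and our decoder step is an approximate form of that principle. Tent features, Birkhoff's theorem and the minimum formula of McShane (1934) already appear in [ICCP]. The matrix we use is the usual gluing of two couplings (Peyré & Cuturi, 2019). The saving comes from comparing only prompts with *identical* pooled features.

## 3 IN-CONTEXT CHANGE-POINT LOCALIZATION FRAMEWORK

We use the setting of [ICCP], with all locations and predictions divided by the sequence length $T$.

### 3.1 Task and Prompt Formulation

**Definition 3.1 (Prompts).** A type $I\in\{1,\dots,K\}$ is drawn with $\Pr(I=i)=\alpha_i>0$. Given $I=i$, the pairs $(X^{(j)},\tau_j)$, $1\le j\le p+1$, are i.i.d. Each arises by drawing a task $f$ from a distribution on a class $\mathcal F_i$, and then a length-$T$ sequence from $P_f$ with change point $\tau(f)$. The labels $r_j=\tau_j/T$ lie in $[\kappa,1-\kappa]$, where $0<\kappa<1/2$. For $1\le k\le p$, the prompt is
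$$\mathcal P^k=\big((X^{(j)},\tau_j)_{j\le k},\,X^{(k+1)}\big).$$

### 3.2 Transformer Architecture

**Definition 3.2 (Predictors).** A sequence encoder $E$ takes values in a fixed compact set $\mathcal Z\subset\mathbb R^{d_s}$. Put $d=d_s+1$, $\mathcal U=\mathcal Z\times[\kappa,1-\kappa]$, $u_j=(E(X^{(j)}),r_j)$ and $c=E(X^{(k+1)})$. Given feedforward ReLU networks $g:\mathbb R^d\to\mathbb R^m$ and $h:\mathbb R^{m+d_s+1}\to\mathbb R$, and a fixed $\delta\in(0,1]$, define
$$\phi_a(u)=\frac{g_a(u)_++\delta/m}{\sum_b g_b(u)_++\delta},\qquad \Psi(u_{1:k},c)=\Big(\frac1k\sum_{j=1}^k\phi(u_j),\,c,\,k\Big).$$
The prediction is $M_\theta(\mathcal P^k)=\rho(\Psi(u_{1:k},c))$, where $\rho$ is $h$ clipped to $[\kappa,1-\kappa]$. The parameter $\theta\in\Theta_{m,p,T}$ specifies $E$, $g$ and $h$.

### 3.3 Risk and Training Setup

Let $R_k(M)=\mathbb E(M(\mathcal P^k)-r_{k+1})^2$. For a block $W$ of $p+1$ labeled tasks, set
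$$\Lambda_\theta(W)=\frac1p\sum_{k=1}^p\big(M_\theta(\mathcal P^k)-r_{k+1}\big)^2 .$$
Write $P$ for expectation over a block and $P_N$ for the average over $N$ independent training blocks. Pretraining returns $\widehat\theta\in\arg\min_\theta P_N\Lambda_\theta$. As in [ICCP], the minimizer and the empirical-process suprema are taken to be measurable.

Let $V=V_{m,p,T}$ be the pseudo-dimension of $\{\Lambda_\theta\}$, that is, the VC dimension of the family of sets $\{(w,t):\Lambda_\theta(w)>t\}$.

### 3.4 Bayes-optimal Contextual Predictor

The minimizer of $R_k$ is $M_{\rm Bayes}(\mathcal P^k)=\mathbb E[r_{k+1}\mid\mathcal P^k]$.

**Assumption 3.3 (Representation).** The class contains a reference encoder $E_T^\star$, with context and query representations $U^\star_{1:k}$ and $C^\star$. Define
$$B_k(U^\star_{1:k},C^\star)=\mathbb E[r_{k+1}\mid U^\star_{1:k},C^\star],\qquad \varepsilon_{\rm seq}^2=\max_{k\le p}\mathbb E\big(M_{\rm Bayes}(\mathcal P^k)-B_k(U^\star_{1:k},C^\star)\big)^2 .$$

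**Assumption 3.4 (Regularity).** For constants $L>0$ and $\alpha\in(0,1]$ independent of $(k,p,T)$, the following holds on $\mathcal U^k\times\mathcal Z$:
$$|B_k(u_{1:k},c)-B_k(u'_{1:k},c')|\le\frac Lk\sum_{j=1}^k\|(u_j,c)-(u_j',c')\|_2^\alpha. \tag{1}$$

By exchangeability, averaging $B_k$ over context permutations and then clipping gives a version of the same conditional expectation. Both operations preserve (1). We therefore take $B_k$ to be symmetric in $u_{1:k}$, with values in $[\kappa,1-\kappa]$.

## 4 RISK ANALYSIS

Define the Bayes Gap $R_{{\rm BG},k}(M)=\mathbb E(M(\mathcal P^k)-M_{\rm Bayes}(\mathcal P^k))^2$ and the Posterior Variance $R_{{\rm PV},k}=R_k(M_{\rm Bayes})$. Since conditional expectation is an orthogonal projection,
$$R_k(M)=R_{{\rm BG},k}(M)+R_{{\rm PV},k}. \tag{2}$$
A bar denotes the average over $k=1,\dots,p$.

### 4.1 Bayes Gap: One Decoder for All Context Lengths

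**Assumption 4.1 (Realizability and capacity).** We have $1\le V<\infty$. Some $\theta_0\in\Theta_{m,p,T}$ has encoder $E_T^\star$ and satisfies
$$\max_{k\le p}\ \sup_{\mathcal U^k\times\mathcal Z}|\rho\circ\Psi-B_k|\le C_A\,m^{-\alpha/d}, \tag{3}$$
where $C_A$ is independent of $(m,p,T)$.

In [ICCP], membership of such networks in the class is a hypothesis (Assumption 4.1 there), and their existence is proved separately (Lemma E.2 there). We prove existence as well, so none of that work is lost in the hypothesis.

**Proposition 4.2 (Shared approximation).** *Under Assumptions 3.3 and 3.4, for every $m\ge1$ there are finite ReLU networks $g,h$ satisfying (3), with $C_A$ depending only on $L$, $\alpha$ and $\mathcal U$.*

**Theorem 4.3 (Bayes Gap).** *Under Assumptions 3.3 and 4.1,*
$$\mathbb E\overline R_{\rm BG}(M_{\widehat\theta})\le \varepsilon_{\rm seq}^2+C_A^2m^{-2\alpha/d}+\sqrt{\frac{8V\log(N+1)}N}. \tag{4}$$

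The three terms are the costs of encoding a sequence, approximating $B_k$, and training on finitely many blocks. Both results are proved in Appendix A.

### 4.2 Posterior Variance: Test, Then Localize

The minimax risk for a known type is
$$\mathcal R_T(\mathcal F_i)=\inf_{\psi}\sup_{f\in\mathcal F_i}\mathbb E_f\big(\psi(X)-\tau(f)/T\big)^2 .$$

**Assumption 4.4 (Identifiability, imposed only if $K\ge2$).** Given $I=i$, a labeled task has density $q_i$ with respect to a common $\sigma$-finite measure. For $j\ne i$, the variable $Z_{ij}=\log(q_j/q_i)(X,\tau)$ has mean $-D_{ij}\in(-\infty,0)$ given $I=i$. For some $\nu_{ij},b_{ij}>0$,
$$\mathbb E\big[e^{\lambda Z_{ij}}\mid I=i\big]\le e^{-\lambda D_{ij}+\lambda^2\nu_{ij}^2/2},\qquad|\lambda|\le1/b_{ij}. \tag{5}$$

These quantities may depend on $T$. Put
$$D_i=\min_{j\ne i}D_{ij},\qquad C_i=\min_{j\ne i}\ \sup_{0<\lambda\le1/b_{ij}}\frac{\lambda D_{ij}-\lambda^2\nu_{ij}^2}{2}.$$
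In [ICCP] they are called $D_{\min,i,T}$ and $C_{{\rm id},i,T}$. When $K=1$, all identification terms below are read as zero.

**Theorem 4.5 (Posterior Variance).** *Under Assumption 4.4,*
$$R_{{\rm PV},k}\le\sum_{i=1}^K\alpha_i\big\{\mathcal R_T(\mathcal F_i)+(K-1)e^{-2kC_i}\big\}. \tag{6}$$

The second term bounds the probability of guessing the wrong type. The guess uses only the solved tasks, so the likelihood of the query never enters the proof (Appendix B).

### 4.3 Overall Risk

**Theorem 4.6 (ICCP risk bound).** *Under Assumptions 3.3, 4.1 and 4.4, for every $k\le p$,*
$$\mathbb ER_k(M_{\widehat\theta})\le p\left\{\varepsilon_{\rm seq}^2+C_A^2m^{-2\alpha/d}+\sqrt{\frac{8V\log(N+1)}N}\right\}+\sum_i\alpha_i\mathcal R_T(\mathcal F_i)+(K-1)\sum_i\alpha_ie^{-2kC_i}. \tag{7}$$
*In particular, with $C=\max\{\sqrt8,C_A^2\}$,*
$$\mathbb ER_k(M_{\widehat\theta})\le Cp\left\{\varepsilon_{\rm seq}^2+m^{-2\alpha/d}+\sqrt{\frac{V\log(eN)}N}\right\}+\sum_i\alpha_i\mathcal R_T(\mathcal F_i)+5\sum_i\alpha_i\varepsilon^{\rm id}_{k,i}, \tag{8}$$
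*where $\varepsilon^{\rm id}_{k,i}=\frac{1-\alpha_i}{\alpha_i}e^{-kD_i/2}+(K-1)e^{-kC_i}$.*

Inequality (8) is [ICCP, Theorem 4.5]. In (7), the prior-odds term and the factor $5$ are absent, and the remaining exponent is doubled.

If $D_i\ge D_{0,T}>0$ and $C_i\ge C_{0,T}>0$ for all $i$, the last term of (7) is at most $(K-1)e^{-2kC_{0,T}}$. This implies the simplified bound $10(K-1)e^{-kc_{0,T}}$ of [ICCP], where $c_{0,T}=\min\{D_{0,T}/2,C_{0,T}\}$.

### 4.4 Relative Localization Consistency

**Assumption 4.7 (Scaling).** Along a sequence of problems:

- (C1) $N,T\to\infty$, with $K$ and the dimensions fixed. The lengths $k\le p$ may vary.
- (C2) If $K\ge2$, then $k\min_iC_i\to\infty$.
- (C3) $\max_i\mathcal R_T(\mathcal F_i)\to0$.
- (C4) $p\,\varepsilon_{\rm seq}^2\to0$.
- (C5) For $m\ge2$, $V\le C_V\Gamma_Tp^\beta m^\gamma(\log m)^q$, where $\Gamma_T\ge1$ and the constants $C_V,\gamma>0$ and $\beta,q\ge0$ are fixed. With $A=N/(\Gamma_Tp^\beta)$ and $a=2\alpha/(\gamma d+4\alpha)$, we have $A\to\infty$ and $pA^{-a}\log^{q+1}(eN)\to0$.

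These conditions follow from [ICCP, Assumption 4.6], since $\min_iC_i\ge c_{0,T}$.

**Theorem 4.8 (Consistency).** *Suppose that the hypotheses of Theorem 4.6 and Assumption 4.7 hold, and take $m=\lceil A^{d/(\gamma d+4\alpha)}\rceil$. Then $\widehat\tau_k=TM_{\widehat\theta}(\mathcal P^k)$ satisfies $(\widehat\tau_k-\tau_{k+1})/T\to0$ in mean square and in probability. This includes the complete prompt, $k=p$.*

## 5 CONCLUSION

The ICCP risk bound follows from a standard generalization estimate and two observations. A wrong guess of the mechanism costs at most one, and equal pooled features force nearly equal targets. The auxiliary posterior-concentration result [ICCP, Theorem F.1] is neither needed nor reproved. As in the original analysis, the constructed decoder may be large, so the capacity bound in (C5) remains a hypothesis.

## REFERENCES

Anonymous. Learning how to localize change points: In-context adaptation across change mechanisms. Submission to ICLR 2027, 2026.

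Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. Ser. A*, 5:147–151, 1946.

C. Bueno and A. Hylton. On the representation power of set pooling networks. *NeurIPS*, 2021.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

A. Kratsios and E. Bilokopytov. Non-Euclidean universal approximation. arXiv:2006.02341, 2020.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40:837–842, 1934.

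G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11:355–607, 2019.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

T. Wakayama and T. Suzuki. In-context learning is provably Bayesian inference: A generalization theory for meta-learning. *ICML*, 2026. arXiv:2510.10981.

A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.

**Appendix organization.** Appendices A and B bound the two terms of (2), and Appendix C combines them. Appendix D is a refinement on which nothing else depends. We quote two classical facts.

- *Birkhoff's theorem* (Birkhoff, 1946). A nonnegative square matrix whose rows and columns each sum to one is a convex combination of permutation matrices.
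- *The Sauer–Shelah lemma* (Sauer, 1972). A family of sets of VC dimension $V$ induces at most $(n+1)^V$ membership patterns on any $n$ points.

## A BAYES-GAP ANALYSIS

### A.1 Shared Predictor Approximation

*Proof of Proposition 4.2.* Absolute values and finite minima are computed exactly by ReLU networks, since $|x|=x_++(-x)_+$ and $\min(x,y)=x-(x-y)_+$.

**Step 1: Local features.** Cut a cube containing $\mathcal U$ into $\lfloor m^{1/d}\rfloor^d$ equal cubes, and pick a point of $\mathcal U$ from each one that meets it. Repeating points if necessary, we obtain $v_1,\dots,v_m\in\mathcal U$ covering $\mathcal U$ to $\ell_1$-radius $\epsilon=c_{\mathcal U}m^{-1/d}$. Set
$$g_a(u)=\frac m\epsilon\,\big(2\epsilon-\|u-v_a\|_1\big)_+ .$$
Then $\sum_ag_a(u)\ge m$ on $\mathcal U$. Hence $\phi(u)$ gives total weight at most $\delta/(m+\delta)\le1/m$ to the centers farther than $2\epsilon$ from $u$, and
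$$\sum_a\phi_a(u)\|u-v_a\|_2^\alpha\le\eta:=(2\epsilon)^\alpha+\frac{\operatorname{diam}(\mathcal U)^\alpha}m=O(m^{-\alpha/d}). \tag{9}$$

**Step 2: Equal features give close targets.** Suppose that $u_{1:k}$ and $u'_{1:k}$ have the same pooled features, so that
$$n_a:=\sum_j\phi_a(u_j)=\sum_l\phi_a(u'_l)>0\quad\text{for every }a.$$
The matrix
$$Q_{jl}=\sum_a\frac{\phi_a(u_j)\,\phi_a(u_l')}{n_a}$$
has all row and column sums equal to one. By symmetry of $B_k$, inequality (1) holds with the $u'_l$ in any order on its right side. Averaging over the permutations given by Birkhoff's theorem yields
$$|B_k(u_{1:k},c)-B_k(u'_{1:k},c)|\le\frac Lk\sum_{j,l}Q_{jl}\|u_j-u_l'\|_2^\alpha\le2L\eta. \tag{10}$$
For the last inequality, insert $\|u_j-u_l'\|_2^\alpha\le\|u_j-v_a\|_2^\alpha+\|u_l'-v_a\|_2^\alpha$ in the $a$th term of $Q_{jl}$. Summing the first part over $l$ and the second over $j$ cancels $n_a$. Each part is then at most $k\eta$ by (9).

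**Step 3: The decoder.** Regard $B_1,\dots,B_p$ as one continuous function $B$ on the compact disjoint union $\mathcal Y=\bigsqcup_{k\le p}(\mathcal U^k\times\mathcal Z)$. Since $\Psi$ records $c$ and $k$, (10) shows that $\Psi(y)\ne\Psi(y')$ on the compact set of pairs with $|B(y)-B(y')|\ge3L\eta$. By continuity, $\|\Psi(y)-\Psi(y')\|_1\ge1/H$ on that set for some $H>0$. As $B$ takes values in $[0,1]$,
$$|B(y)-B(y')|\le3L\eta+H\|\Psi(y)-\Psi(y')\|_1\qquad\text{for all }y,y'\in\mathcal Y. \tag{11}$$
Choose finitely many $y_b$ whose images cover $\Psi(\mathcal Y)$ to $\ell_1$-radius $L\eta/H$, and define the ReLU network
$$h(z)=\min_b\big\{B(y_b)+H\|z-\Psi(y_b)\|_1\big\}.$$
Take $z=\Psi(y)$. By (11), every term is at least $B(y)-3L\eta$, and the term with the nearest center is at most $B(y)+5L\eta$. Clipping cannot increase the error, so (3) follows from (9). □

### A.2 Generalization for Shared Pretraining

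We use the following consequence of Jensen's inequality. If $\lambda>0$ and $\mathbb Ee^{\lambda Y_b}\le e^{s}$ for $b=1,\dots,J$, then
$$\mathbb E\max_bY_b\le\frac1\lambda\log\sum_b\mathbb Ee^{\lambda Y_b}\le\frac{s+\log J}\lambda. \tag{12}$$

**Lemma A.1 (Uniform deviation).** $\ \mathbb E\sup_\theta(P-P_N)\Lambda_\theta\le\sqrt{8V\log(N+1)/N}$.

*Proof.* Let $W'_{1:N}$ be an independent copy of the training sample $W_{1:N}$, and let $\sigma_{1:N}$ be independent uniform signs. Jensen's inequality and the exchangeability of each pair $(W_n,W_n')$ bound the left side by
$$\frac1N\mathbb E\sup_\theta\sum_n\sigma_n\big(\Lambda_\theta(W_n')-\Lambda_\theta(W_n)\big)\le\frac2N\mathbb E\sup_\theta\sum_n\sigma_n\Lambda_\theta(W_n).$$
Fix the sample. For each $t$, the set $S_t$ of vectors $(\mathbf 1\{\Lambda_\theta(W_n)>t\})_{n\le N}$ has at most $(N+1)^V$ elements, by the Sauer–Shelah lemma. Since $\Lambda_\theta=\int_0^1\mathbf 1\{\Lambda_\theta>t\}\,dt$,
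$$\mathbb E_\sigma\sup_\theta\sum_n\sigma_n\Lambda_\theta(W_n)\le\int_0^1\mathbb E_\sigma\max_{v\in S_t}\langle\sigma,v\rangle\,dt\le\frac{\lambda N}2+\frac{V\log(N+1)}\lambda .$$
The last step uses (12) and $\cosh x\le e^{x^2/2}$. Take $\lambda=\sqrt{2V\log(N+1)/N}$. □

### A.3 Bayes-Gap Bound

*Proof of Theorem 4.3.* By the tower property, $B_k$ is the orthogonal projection of $M_{\rm Bayes}$ onto the square-integrable functions of $(U^\star_{1:k},C^\star)$. The predictor $M_{\theta_0}$ is such a function. Pythagoras and (3) therefore give
$$R_{{\rm BG},k}(M_{\theta_0})\le\varepsilon_{\rm seq}^2+C_A^2m^{-2\alpha/d}\qquad\text{for every }k. \tag{13}$$
Since $P_N\Lambda_{\widehat\theta}\le P_N\Lambda_{\theta_0}$,
$$\mathbb EP\Lambda_{\widehat\theta}\le P\Lambda_{\theta_0}+\mathbb E\sup_\theta(P-P_N)\Lambda_\theta .$$
By (2), $P\Lambda_\theta=\overline R_{\rm BG}(M_\theta)+\overline R_{\rm PV}$. Subtract $\overline R_{\rm PV}$ from both sides, and apply (13) and Lemma A.1. □

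## B POSTERIOR-VARIANCE ANALYSIS

*Proof of Theorem 4.5.*

**Step 1: Test.** Let $\widehat I$ be the smallest index $j$ maximizing $\prod_{t\le k}q_j(X^{(t)},\tau_t)$, with $\widehat I=1$ if $K=1$. Given $I=i$, the event $\widehat I=j\ne i$ forces a sum of $k$ independent copies of $Z_{ij}$ to be nonnegative. For $0<\lambda\le1/b_{ij}$, Markov's inequality and (5) give
$$\Pr(\widehat I=j\mid I=i)\le\big(\mathbb E[e^{\lambda Z_{ij}}\mid I=i]\big)^k\le e^{-k(\lambda D_{ij}-\lambda^2\nu_{ij}^2)}.$$
Optimizing over $\lambda$ and summing over $j\ne i$, we obtain $\Pr(\widehat I\ne i\mid I=i)\le(K-1)e^{-2kC_i}$.

**Step 2: Localize.** Fix $\xi>0$. For each $i$, choose an estimator $\psi_i$ whose worst-case risk on $\mathcal F_i$ is at most $\mathcal R_T(\mathcal F_i)+\xi$. Clip it to $[0,1]$, which does not increase its risk. Writing $(X,r)$ for the query and its label, we have pointwise
$$\big(\psi_{\widehat I}(X)-r\big)^2\le\big(\psi_I(X)-r\big)^2+\mathbf 1\{\widehat I\ne I\}.$$
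The rule $\psi_{\widehat I}(X)$ is a function of $\mathcal P^k$, so by (2) its risk is at least $R_{{\rm PV},k}$. Taking expectations gives
$$R_{{\rm PV},k}\le\sum_i\alpha_i\mathcal R_T(\mathcal F_i)+\xi+\Pr(\widehat I\ne I).$$
Apply Step 1 and let $\xi\downarrow0$. □

## C OVERALL RISK AND LOCALIZATION CONSISTENCY

*Proof of Theorem 4.6.* The Bayes Gaps are nonnegative, so $R_{{\rm BG},k}\le p\overline R_{\rm BG}$. Substituting (4) and (6) into (2) gives (7). Inequality (8) follows because $N+1\le eN$ and $(K-1)e^{-2kC_i}\le\varepsilon^{\rm id}_{k,i}$. □

*Proof of Theorem 4.8.* Eventually $1<A\le N$, so $2\le m\le2A^{d/(\gamma d+4\alpha)}$ and $\log m=O(\log(eN))$. The choice of $m$ and (C5) give
$$m^{-2\alpha/d}\le A^{-a},\qquad \frac VN\le C_VA^{-1}m^\gamma(\log m)^q=O\big(A^{-2a}\log^q(eN)\big).$$
The first term of (7) is therefore $p\,\varepsilon_{\rm seq}^2+O(pA^{-a}\log^{(q+1)/2}(eN))$, which tends to zero by (C4) and (C5). The other two terms tend to zero by (C3) and (C2). This proves convergence in mean square, and Markov's inequality gives convergence in probability. □

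## D REFINEMENT: THE FAST RATE WITHOUT A FURTHER ASSUMPTION

In [ICCP, Corollary E.9], the square-root term is improved to $V\log(eN)/N$. That proof uses an additional localized-complexity hypothesis, Bousquet's inequality and peeling. None of these is needed.

**Proposition D.1 (Fast rate).** *Under the hypotheses of Theorem 4.3,*
$$\mathbb E\overline R_{\rm BG}(M_{\widehat\theta})\le2\varepsilon_{\rm seq}^2+2C_A^2m^{-2\alpha/d}+\frac{64V\log(4N^2+1)+6}N. \tag{14}$$

*Proof.* Let $G_\theta=\Lambda_\theta-\Lambda_{\rm Bayes}\in[-1,1]$, where $\Lambda_{\rm Bayes}$ is the block loss of $M_{\rm Bayes}$. Subtracting a fixed function only shifts thresholds, so this class also has pseudo-dimension $V$. For $x,y,r\in[0,1]$ we have $|(x-r)^2-(y-r)^2|\le2|x-y|$. Jensen's inequality and (2) then give
$$PG_\theta^2\le4\overline R_{\rm BG}(M_\theta)=4PG_\theta .$$

**Step 1: Symmetrization with an offset.** Put $F_\theta=G_\theta-G_\theta^2/16$, so that $F_\theta^2\le2G_\theta^2$. Suppressing $\theta$,
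$$\begin{aligned}\tfrac12PG-P_NG&\le(P-P_N)G-\tfrac18PG^2\\&=(P-P_N)F-\tfrac1{16}(P+P_N)G^2\\&\le(P-P_N)F-\tfrac1{32}(P+P_N)F^2 .\end{aligned}$$
Introduce $W'_{1:N}$ and $\sigma_{1:N}$ as in Lemma A.1, and let $w_n=F(W_n')-F(W_n)$. Since $w_n^2\le2F(W_n')^2+2F(W_n)^2$, the same symmetrization yields
$$\mathbb E\sup_\theta\big(\tfrac12PG_\theta-P_NG_\theta\big)\le\frac1N\mathbb E\sup_\theta Y_\theta,\qquad Y_\theta=\sum_n\Big(\sigma_nw_n-\frac{w_n^2}{64}\Big). \tag{15}$$

**Step 2: Counting.** Fix both samples. Group the parameters by the outcomes of the $4N^2$ comparisons $G_\theta(z)>j/N$, where $z$ ranges over the $2N$ sample points and $j$ over the integers with $-N\le j<N$. By the Sauer–Shelah lemma, there are at most $(4N^2+1)^V$ groups.

Within a group, each sampled value of $G$ varies by at most $1/N$, and hence each $w_n$ by at most $9/(4N)$. Since $|w_n|\le2$, the sum $Y_\theta$ varies by at most $\frac{17}{16}\cdot\frac94<3$. For one representative of each group,
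$$\mathbb E_\sigma e^{Y_\theta/32}=\prod_n\cosh(w_n/32)\,e^{-w_n^2/2048}\le1 .$$
Thus (12) gives $\mathbb E\sup_\theta Y_\theta\le32V\log(4N^2+1)+3$.

Finally, $\mathbb EP_NG_{\widehat\theta}\le PG_{\theta_0}$ by empirical optimality. Combining this with (15) and (13) proves (14). □

Now take $m=\lceil A^{d/(\gamma d+2\alpha)}\rceil$ and $a'=2\alpha/(\gamma d+2\alpha)$. Under the capacity bound in (C5), the last two terms of (14) are $O(A^{-a'}\log^{q+1}(eN))$. Using (14) in place of (4) in Appendix C shows that Theorem 4.8 also holds at this width, with $a'$ replacing $a$ in (C5).
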